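# Robust balanced optimization with a feasibility oracle: two obstacles and one algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In robust balanced optimization, each of $n$ elements has a cost in each of several scenarios, and we seek a feasible subset whose largest range of costs is minimum. Ficker, Spieksma and Woeginger showed that a feasibility oracle always yields a 2-approximation, that this factor is optimal for six particular problems unless P = NP, and that the 2SAT version is easy. We treat all set systems at once, by means of two numbers. The number $\kappa$ is the largest number of independent three-way choices that the system contains as a projection. The number $\gamma$ is the worst-case number of negative oracle answers needed to certify a lower bound on the optimum. We give one deterministic algorithm that is exact on every set system and takes time $2^{(\kappa+\log\gamma+\log n)^{O(1)}}$, up to a factor polynomial in the size of the costs. Conversely, a deterministic oracle algorithm with ratio below 2 on all set systems needs $\gamma$ queries, and it solves 3SAT with $\kappa$ clauses. For such algorithms, and under a weak nonuniform form of the exponential time hypothesis, this characterizes the problems that are solvable in quasi-polynomial time. It also shows that, in the same setting, beating the factor 2 is as hard as exact solution, up to a quasi-polynomial loss.

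**Keywords** Balanced optimization · Conflict graphs · Oracle algorithms · Computational complexity

**Mathematics Subject Classification** 90C27 · 68Q25

## 1 Introduction

We ask which robust balanced optimization problems can be solved efficiently. Such a problem has a ground set $X$ of $n$ elements, a family of feasible subsets, and a cost-vector $\mathbf c(x)\in\mathbb Q^d$ for each $x\in X$, with one coordinate per scenario. The task is to find a feasible set $Y$ of minimum *imbalance*

$$\Delta_{\max}(Y)=\max_{1\le j\le d}\Big(\max_{y\in Y}c_j(y)-\min_{y\in Y}c_j(y)\Big).$$

The dimension $d$ is part of the input.

Two examples show the range of behavior. If the feasible sets are the assignments in a square matrix, then no ratio below 2 can be achieved in polynomial time, unless P = NP. If they are the satisfying assignments of a 2SAT formula, then an optimum can be found in polynomial time. Both results are due to Ficker et al. (2018). They also give a 2-approximation that uses nothing but an oracle telling whether a given set contains a feasible set.

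So one algorithm achieves the factor 2 for all problems, whereas the possibility of doing better has been examined one problem at a time. We identify two obstacles to doing better. The first is that the set system may encode 3SAT. The second is that many oracle answers may be needed merely to certify a lower bound. Our main result is that, up to a quasi-polynomial loss, there is no third obstacle.

### 1.1 Related literature

Martello et al. (1984) introduced the oracle framework and solved the case $d=1$. Ficker et al. (2018) solved the case of fixed $d$. For variable $d$ they proved that the factor 2 is optimal for uniform set systems, assignments, spanning trees, $s,t$-cuts, paths and Horn-SAT.

For variable $d$, the problem amounts to finding a feasible set that is independent in a given conflict graph. This question has been studied for particular set systems; see Darmann et al. (2011) for paths, trees and matchings, and Kalyanasundaram and Kumar (2026) for cuts.

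There are also structural conditions under which all candidate solutions can be listed. Graphs without large induced matchings have polynomially many maximal independent sets (Balas and Yu 1989; Alekseev 2007). Yolov (2016) extends this to clutters of bounded rank without large matching minors, which is the closest structural result that we know. We do not bound the rank, and our tractable systems may have exponentially many minimal feasible sets. A dichotomy between quasi-polynomial and NP-complete cases was proved for a different family of problems by Feder and Hell (2006).

Our proofs use several known ideas. The recursion in our algorithm is the search for decision trees of small rank (Ehrenfeucht and Haussler 1989; Beame and Pitassi 1996; Kullmann 1999), applied to pairs of literals. The weights in Sect. 4.2 generalize the short-clause argument of Fredman and Khachiyan (1996). The potential in Sect. 4.4 is modeled on the counting of shattered sets by Alon et al. (2021). We also use the threshold theorem of Park and Pham (2024), after a conditioning step familiar from Alweiss et al. (2021).

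### 1.2 Our results

Call a deterministic algorithm *general-purpose* if it accesses the feasible sets only through the oracle and meets its guarantee on every set system. The parameters $\kappa$ and $\gamma$ are defined in Sect. 2.

- One general-purpose algorithm finds an optimum in time $2^{(\kappa+\log\gamma+\log n)^{O(1)}}$, times a polynomial in the size of the costs. It needs no knowledge of the parameters and no complexity assumption (Sects. 3 and 4).
- Every general-purpose algorithm with ratio below 2 makes at least $\gamma$ queries for some costs. Every algorithm with ratio below 2 can be used to solve 3SAT with $\kappa$ clauses (Sect. 5).
- Assume that 3SAT with $k$ clauses needs circuits of size $2^{k^{\Omega(1)}}$. Then a general-purpose algorithm can beat the factor 2 on a problem in quasi-polynomial time if and only if $\kappa$ and $\log\gamma$ are polylogarithmic. In that case our algorithm solves the problem exactly in quasi-polynomial time (Sect. 5).
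- We obtain dichotomies that are not restricted to general-purpose algorithms, for problems closed under direct sums and for explicit covering problems closed under projections. We also obtain a quasi-polynomial case of SAT (Sect. 6).

## 2 The framework

Imbalance does not increase when elements are removed. We may therefore declare every superset of a feasible set feasible. A set system is then a monotone function $f:2^X\to\{0,1\}$ with $f(X)=1$, and the oracle evaluates $f$ at unit cost. If a set with at most one element is feasible, then the optimum is 0. This case is recognized at once, and we assume that it does not occur for $f$.

A *problem in the framework* is a class of set systems with descriptions of length $n^{O(1)}$, from which $f$ can be evaluated in time $n^{O(1)}$. Logarithms are binary, and *quasi-polynomial* means $2^{(\log n)^{O(1)}}$, up to a factor polynomial in the size of the costs.

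We work with the following form of the problem.

**Problem:** CONFLICT-FREE FEASIBLE SET
**Instance:** A set system $f$ on $X$; a graph $G$ with vertex set $X$.
**Task:** Find a feasible set that is independent in $G$, or report that none exists.

To test whether imbalance $\Delta$ is achievable, join $x$ and $y$ whenever $\Delta_{\max}(\{x,y\})>\Delta$. At most $n^2$ values of $\Delta$ have to be tried. In the other direction, the *conflict costs* of a graph $G$ have one all-zero coordinate and one coordinate for each edge. The ends of the edge cost $+1$ and $-1$ in that coordinate, and all other elements cost 0. Independent sets then have imbalance at most 1, and all other sets have imbalance 2. Both translations appear in Ficker et al. (2018).

A *cut* of a monotone function is a set that meets every feasible set. Equivalently, its complement is infeasible.

Let $I,B_1,\dots,B_N$ be disjoint, possibly empty, subsets of $X$. They define the *projection*

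$$h(Z)=f\Big(I\cup\bigcup_{j\in Z}B_j\Big),\qquad Z\subseteq\{1,\dots,N\}.$$

The $B_j$ are the *blocks*, the elements of $I$ are *contracted*, and the remaining elements are *deleted*. A projection of a projection is a projection. We write $f/I$ when $I$ is contracted and every other element is its own block.

**The first parameter.** Let $T_k$ be the function on $k$ disjoint triples whose feasible sets are those that meet every triple. We define $\kappa=\kappa(f)$ as the largest $k$ such that $T_k$ is a projection of $f$. Such a projection amounts to a set $H$ of deleted elements and $k$ triples of blocks outside $H$ such that

> (1) $H$ together with any whole triple is a cut, but $H$ together with two blocks from each triple is never a cut.

**The second parameter.** Suppose that $G$ has no feasible independent set. A *certificate* for $G$ is a family of cuts such that each independent set is disjoint from one of them. We define $\gamma=\gamma(f)$ as the size of a smallest certificate, maximized over all such $G$. Clearly $\gamma$ is at most the number of minimal cuts.

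**Lemma 1** *Let $h$ be a projection of $f$, and let $G'$ be a graph on the variables of $h$. Obtain $G$ by joining $B_i$ completely to $B_j$ for each edge $ij$ of $G'$, and by joining each deleted element to all other elements. Then $G$ has a feasible independent set if and only if $G'$ has one. If neither has one, then $G'$ has a certificate of at most $\gamma(f)$ cuts of $h$.*

*Proof* An independent set of $G$ that contains a deleted element is a singleton, and hence infeasible. The other independent sets are exactly the subsets of the sets $I\cup\bigcup_{j\in Z}B_j$ with $Z$ independent in $G'$. This proves the first claim. For the second, take a smallest certificate for $G$. Discard the cuts that meet $I$, and replace each remaining cut $C$ by the cut $\{j:B_j\cap C\ne\emptyset\}$ of $h$. □

## 3 An algorithm for all set systems

We first describe the algorithm informally. Regard each $x\in X$ as a Boolean variable that says whether $x$ is chosen. The independent sets of $G$ are the solutions of the 2SAT formula $\psi_G=\bigwedge_{xy\in E(G)}(\bar x\vee\bar y)$. The algorithm assumes two literals and tries to refute them by a recursive call of smaller depth. If it succeeds, it adds the clause that forbids this pair. The formula thus remains a 2SAT formula throughout.

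**Algorithm 1** Refute$(\psi,r)$

```
1: while r > 0 and there are literals ℓ, ℓ' (possibly equal) such that
         ψ ∧ ℓ ∧ ℓ' is satisfiable and Refute(ψ ∧ ℓ ∧ ℓ', r−1) do
2:     ψ := ψ ∧ (¬ℓ ∨ ¬ℓ')
3: if ψ is unsatisfiable then return true
4: O := the set of elements that lie in no solution of ψ
5: return true if O is a cut, and false otherwise
```

Line 5 is one call to the oracle. By induction on $r$, line 2 never removes a feasible solution. So the answer *true* implies that $\psi$ has no feasible solution. Each clause is added at most once, so there are $O(n^4)$ recursive calls of depth $r-1$, and the running time is $n^{O(r+1)}$.

The next algorithm increases the depth until it can verify an answer.

**Algorithm 2**

```
1: for r = 0, 1, 2, ... do
2:     if Refute(ψ_G, r) then return "none"
3:     G' := G
4:     for each non-edge e of G do
5:         if not Refute(ψ_{G'+e}, r) then G' := G' + e
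6:     Y := the set of ends of the non-edges of G'
7:     if Y is feasible and independent in G then return Y
```

The work lies in bounding the depth, which we do in Sect. 4.

**Theorem 1** *For every set system there is a number $R=(\kappa+\log\gamma+\log n)^{O(1)}$ such that* Refute$(\psi_G,R)$ *returns true for every graph $G$ without a feasible independent set. The implied constants are absolute.*

**Theorem 2** *There is a general-purpose algorithm that solves robust balanced optimization exactly in time $2^{(\kappa+\log\gamma+\log n)^{O(1)}}$, times a polynomial in the size of the costs.*

*Proof* Every answer of Algorithm 2 is correct. Suppose that it reaches $r=R$, where Refute decides every graph on $X$ correctly. If it does not stop in line 2, then the final graph $G'$ has a feasible independent set $S$. Every non-edge of $G'$ lies inside $S$, since otherwise line 5 would have added it. As $|S|\ge2$, we get $Y=S$, and the algorithm stops. Its running time is therefore $n^{O(R+1)}$. Run it for each of the at most $n^2$ candidate values of the imbalance. □

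## 4 Bounding the depth

Fix an integer $L=O(\kappa+\log\gamma+\log n)$ that exceeds a sufficiently large absolute constant and satisfies

$$\kappa<L,\qquad \gamma<2^L,\qquad n\le 2^L.$$

Put $W=L^{11}$.

The proof of Theorem 1 has four parts. We first show that projections of $f$ have a small feasible set or a small cut. We deduce that a few literals always suffice to exclude a whole cut. Next we show that cuts cannot be split many times in succession. Finally, we turn these facts into a potential for Algorithm 1.

### 4.1 Small feasible sets or small cuts

For a monotone function $h$, let $\alpha(h)$ and $\beta(h)$ be the smallest sizes of a feasible set and of a cut, with value $\infty$ if there is none. The *dual* $h^*$ is the function whose feasible sets are the cuts of $h$. Duality exchanges $\alpha$ and $\beta$, and the projections of $h^*$ are the duals of the projections of $h$.

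**Lemma 2** *Neither $T_L$ nor $T_L^*$ is a projection of $f$. Every nonconstant projection $h$ of $f$ with $N$ variables satisfies $\alpha(h)\beta(h)\le4LN$.*

*Proof* The function $T_L$ is excluded because $\kappa<L$. A set is feasible for $T_L^*$ if it contains a whole triple. Put one edge in each triple. The $2^L$ maximal independent sets are infeasible, but the union of any two is feasible. So a certificate needs $2^L$ cuts, and Lemma 1 excludes $T_L^*$.

For the inequality we may assume $\alpha=\alpha(h)\ge2$. Partition the variables into $\alpha-1$ nonempty cliques of size at most $4N/\alpha$. This graph has no feasible independent set. Choose one variable at random from each clique. By Lemma 1, the chosen set avoids some cut $C$ with probability at least $2^{-L}$. This probability is at most $\exp(-|C|\alpha/(4N))$, so $|C|\le4LN/\alpha$. □

The two properties in Lemma 2 pass to projections and to duals.

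A set is *$p$-random* if it contains each variable independently with probability $p$. Let $\mu_p(g)$ be the probability that a $p$-random set is feasible for $g$. We use the following consequence of Theorem 1.1 of Park and Pham (2024).

> There is an absolute constant $c_0$ with the following property. Let $g$ be a nonconstant monotone function on at most $2^L$ variables. Suppose that $\sum_{S\in\mathcal G}q^{|S|}>1/2$ for every family $\mathcal G$ such that each feasible set contains a member of $\mathcal G$. Then $\mu_p(g)\ge1/2$ whenever $c_0Lq\le p\le1$.

**Lemma 3** *Let $g$ be monotone on at most $2^L$ variables, let $0<p\le L^{-2}$, and suppose that $\mu_p(g)\ge2^{-K}$. Then $\mu_{L^2p}(g/I)\ge1/2$ for some set $I$ with $|I|\le K$.*

*Proof* Choose $I$ to maximize $2^{-|I|}\mu_p(g/I)$. Comparison with the empty set gives $|I|\le K$. We may assume that $g/I$ is not identically 1. Let $Y$ be a $p$-random set, conditioned on being feasible for $g/I$. For every set $S$ of variables of $g/I$,

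$$\Pr[S\subseteq Y]=p^{|S|}\,\frac{\mu_p(g/(I\cup S))}{\mu_p(g/I)}\le(2p)^{|S|}.$$

Hence $\sum_{S\in\mathcal G}(2p)^{|S|}\ge1$ for every family $\mathcal G$ as above. Apply the theorem with $q=2p$, using $L\ge2c_0$. □

**Lemma 4** *Every projection $g$ of $f$ with at most $2^L$ variables has $\alpha(g)\le W$ or $\beta(g)\le W$.*

*Proof* Suppose that both numbers exceed $W$. In particular, $g$ is nonconstant. Put $K=L^9$ and $p_0=1/(12L^3)$.

*Step 1: one of $\mu_{p_0}(g)$ and $\mu_{p_0}(g^*)$ is at least $2^{-K}$.* Otherwise, distribute the variables independently and uniformly over $N_0=4L/p_0^2=576L^7$ blocks. The union of any $p_0N_0$ given blocks is $p_0$-random. Since $2^{N_0+1-K}<1$, there is an outcome in which no such union is feasible or a cut. The resulting projection has $\alpha\beta>(p_0N_0)^2=4LN_0$, contrary to Lemma 2.

We use only the properties in Lemma 2, so by duality we may assume $\mu_{p_0}(g)\ge2^{-K}$.

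*Step 2: there are $g'=g/I$ and $0<p\le1/(12L)$ with*

$$\mu_p(g')\ge1/2\qquad\text{and}\qquad\mu_{p/(2L^2)}(g')<2^{-K}.\tag{2}$$

Lemma 3 gives the first inequality for $p=1/(12L)$ and some $I$ with $|I|\le K$. While the second inequality fails, Lemma 3 lets us halve $p$ and retain the first, by adding at most $K$ variables to $I$. After $L$ halvings, a $p$-random set would be empty with probability above $1/2$. Then $I$ would be feasible for $g$, although $|I|\le(L+1)K\le W$. So the process stops earlier.

*Step 3: a random projection.* Put

$$s=384L^5,\qquad q=2L^2s,\qquad N=12Lq.$$

Independently assign each variable of $g'$ to at most one of $N$ blocks, using each block with probability $p/q$. Delete the unassigned variables. This is possible because $Np/q\le1$. Let $h$ be the resulting projection.

The union of $s$ given blocks is $p/(2L^2)$-random. By (2), the probability that $\alpha(h)\le s$ is at most $2^{N-K}<1/2$.

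The union of $N/6$ given blocks is $2Lp$-random. It can be coupled to contain $2L$ independent $p$-random sets, so it is infeasible with probability at most $4^{-L}$. By Hoeffding's inequality, a $1/3$-random set of blocks has fewer than $N/6$ members with probability at most $e^{-N/18}\le4^{-L}$. Thus $\mathbb E[1-\mu_{1/3}(h)]\le2\cdot4^{-L}$. By Markov's inequality and $4^{1-L}<3^{-L}$, we can fix $h$ with

$$\alpha(h)>s\qquad\text{and}\qquad\mu_{1/3}(h)>1-3^{-L}.\tag{3}$$

*Step 4: finding $T_L$.* Contracting at most $s/2$ variables of $h$ leaves a nonconstant function with $\alpha>s/2$. By Lemma 2, it has a cut of size at most $8LN/s=192L^4=s/(2L)$. By contracting the cuts already found, we obtain $L$ disjoint cuts $C_1,\dots,C_L$ of $h$.

Color the variables of $h$ at random with three colors. For $\omega\in\{1,2,3\}^L$, take the variables of color $\omega_i$ in each $C_i$, together with all variables outside the cuts. This set contains a $1/3$-random set. By (3), some coloring makes all $3^L$ of these sets feasible. Use the color classes of the $C_i$ as blocks, and contract the rest. This projection is $T_L$, contrary to Lemma 2. □

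We apply Lemma 4 in the following form.

**Lemma 5** *Let $H\subseteq X$ and $E_1,\dots,E_m\subseteq X\setminus H$, where each $H\cup E_i$ is a cut of $f$. Suppose that no element lies in more than $\theta\ge1$ of the sets $E_i$, and that $m>\theta W$. Then $H\cup D$ is a cut for some $D\subseteq\bigcup_iE_i$ with $|D|\le W$.*

*Proof* Delete $H$, keep the elements of $\bigcup_iE_i$ as variables, and contract the rest. A feasible set of this projection meets every $E_i$, so it has at least $m/\theta>W$ elements. By Lemma 4, the projection has a cut $D$ with $|D|\le W$. □

### 4.2 Excluding a cut with few literals

Fix a graph $G$ without a feasible independent set, and a certificate $\mathcal C$ with $|\mathcal C|<2^L$. Put $m=LW+1$. The *core* of a sequence of $m$ members of $\mathcal C$ is the set of elements that lie in more than $L$ of its terms. Let $\mathcal C^+$ consist of all cuts that are the union of a core and at most $W$ further elements. Then

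$$|\mathcal C^+|\le2^{Lm}(n+1)^W=2^{L^{O(1)}}.\tag{4}$$

Let $\psi$ be a satisfiable 2SAT formula. A set $\rho$ of literals is *consistent* if some solution of $\psi$ satisfies all of it. For consistent $\rho$, let $\operatorname{Out}(\rho)$ be the set of elements that lie in no such solution. We identify elements with positive literals, and write $\bar C=\{\bar x:x\in C\}$. We need the following standard fact.

> (5) Every inconsistent set of literals has an inconsistent subset of size at most two.

Indeed, suppose that a minimal inconsistent set had at least three literals. Omit each of three of them in turn, and take a solution satisfying the rest. The coordinatewise majority of these three solutions satisfies $\psi$ and the whole set, a contradiction.

In particular, $\operatorname{Out}(\rho)=\bigcup_{\ell\in\rho}\operatorname{Out}(\{\ell\})$ for nonempty consistent $\rho$. We say that $\ell$ *excludes* the elements of $\operatorname{Out}(\{\ell\})$.

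**Lemma 6** *There is $w=L^{O(1)}$ with the following property. For every satisfiable 2SAT formula $\psi$ that implies $\psi_G$, there is a consistent set $\rho$ of at most $w$ literals such that $\operatorname{Out}(\rho)$ contains a member of $\mathcal C^+$.*

*Proof* Put

$$\delta=\frac1{4Lm^2},\qquad\varepsilon=\frac{\delta}{2L},\qquad b=\frac{L+1}{\varepsilon},\qquad w=2bL+b+W.$$

Fix a solution $Y_0$ of $\psi$. For consistent $\rho$, let $Y_\rho=Y_0\setminus\operatorname{Out}(\rho)$. By (5), the set $\rho\cup Y_\rho$ is consistent.

A literal $\ell$ is *available* at $\rho$ if $\rho\cup\{\ell\}$ is consistent. A cut $C\in\mathcal C$ is *alive* at $\rho$ if $\rho\cup\bar C$ is consistent. The literal $\ell$ *kills* $C$ if $\{\ell\}\cup\bar C$ is inconsistent.

*Step 1: weights.* For an alive cut $C$, consider nonnegative weights $y_x$ on $C\cap Y_\rho$, and let $y(\ell)$ be the total weight excluded by $\ell$. Define

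$$\varphi_\rho(C)=\max\Big\{\sum_xy_x:\ y(\ell)\le1\text{ for all }\ell\text{ available at }\rho\Big\}.$$

This is finite, since $\bar x$ is available for each $x\in C$. Let

$$\Psi(\rho)=\sum_{C\text{ alive at }\rho}2^{-\varphi_\rho(C)}.$$

A solution satisfying $\rho\cup Y_\rho$ is independent in $G$, so it avoids some $C\in\mathcal C$. This cut is alive and disjoint from $Y_\rho$. Therefore $1\le\Psi(\rho)\le2^L$.

Let $\pi_\rho(C)=2^{-\varphi_\rho(C)}/\Psi(\rho)$, a probability distribution on the alive cuts. We have $\varphi_\rho(C)\le\log(1/\pi_\rho(C))$, and the entropy of $\pi_\rho$ is at most $L$. Hence

$$\mathbb E_{C\sim\pi_\rho}\,\varphi_\rho(C)\le L.\tag{6}$$

*Step 2: making all literals weak.* Choose a consistent $\rho$ that minimizes $\Psi(\rho)e^{|\rho|/(2b)}$. Comparison with the empty set gives $|\rho|\le2bL$. Let $\Lambda$ be the set of available literals that kill a $\pi_\rho$-random cut with probability above $\delta$.

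We claim that for every nonempty $\Lambda'\subseteq\Lambda$, some element of $Y_\rho$ is excluded by more than $\varepsilon|\Lambda'|$ members of $\Lambda'$. Suppose not, and choose $\ell\in\Lambda'$ uniformly at random. Let $C$ be alive at $\rho$, with optimal weights $y$. Then $\mathbb E\,y(\ell)\le\varepsilon\varphi_\rho(C)$.

If $C$ is still alive at $\rho\cup\{\ell\}$, then restricting $y$ shows that $\varphi_{\rho\cup\{\ell\}}(C)\ge\varphi_\rho(C)-y(\ell)$. Also $2^z\le1+z$ for $0\le z\le1$. So in all cases the contribution of $C$ to $\Psi(\rho\cup\{\ell\})$ is at most

$$2^{-\varphi_\rho(C)}\big(\mathbf 1[\ell\text{ does not kill }C]+y(\ell)\big).$$

Summing and using (6), we obtain

$$\mathbb E\,\Psi(\rho\cup\{\ell\})\le(1-\delta+\varepsilon L)\Psi(\rho)=(1-\delta/2)\Psi(\rho)<e^{-1/(2b)}\Psi(\rho).$$

This contradicts the choice of $\rho$ and proves the claim.

Since $2n(1-\varepsilon)^b<1$, greedy use of the claim gives a set $B\subseteq Y_\rho$ with $|B|\le b$ such that every literal in $\Lambda$ excludes an element of $B$. Put $\rho'=\rho\cup B$. As $\rho\cup Y_\rho$ is consistent, so is $\rho'$, and $Y_{\rho'}=Y_\rho$. Passing to $\rho'$ can only reduce the set of available literals, so no cut gains weight. Moreover, $\Psi(\rho')\ge e^{-1/2}\Psi(\rho)$ by the choice of $\rho$, and no member of $\Lambda$ is available at $\rho'$. It follows that

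> (7) each literal available at $\rho'$ kills a $\pi_{\rho'}$-random cut with probability at most $2\delta$.

*Step 3: sampling.* Draw $C_1,\dots,C_m$ independently from $\pi_{\rho'}$. Call an ordered pair $(i,j)$ with $i\ne j$ *bad* if $\{\bar x,\bar x'\}$ is inconsistent for some $x\in C_i\cap Y_{\rho'}$ and $x'\in C_j$. In this case every literal that excludes $x$ kills $C_j$.

Fix $C_i$. By linear programming duality, there are nonnegative weights on the available literals, of total $\varphi_{\rho'}(C_i)$, such that each element of $C_i\cap Y_{\rho'}$ is excluded by literals of total weight at least 1. If $(i,j)$ is bad, then the literals killing $C_j$ have weight at least 1. By (6) and (7), the pair is bad with probability at most $2\delta L$. So the probability that some pair is bad is below $1/2$.

If $x\notin\operatorname{Out}(\rho')$, then the literal $x$ is available and kills every cut containing $x$. By (7), $x$ lies in the core with probability at most $(2\delta m)^{L+1}\le4^{-L-1}$. We can therefore fix a sample that has no bad pair and whose core $H$ lies in $\operatorname{Out}(\rho')$.

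The set $\rho'\cup\bar C_1\cup\dots\cup\bar C_m$ is consistent. Otherwise, since all $C_i$ are alive, (5) gives an inconsistent pair $\{\bar x,\bar x'\}$ with $x\in C_i$, $x'\in C_j$ and $i\ne j$. The solution $Y_0$ contains one of the two elements, say $x$. Since $C_j$ is alive, $x\notin\operatorname{Out}(\rho')$. Thus $(i,j)$ is bad, a contradiction.

Apply Lemma 5 to the sets $C_i\setminus H$ with $\theta=L$. It gives $D\subseteq\bigcup_iC_i$ with $|D|\le W$ and $H\cup D\in\mathcal C^+$. The set $\rho'\cup\bar D$ is as required. □

### 4.3 Sequences of cuts

We define recursively when a sequence of cuts of $f$ is *splittable from* a set $O\subseteq X$.

- The empty sequence is splittable from $O$ if $O$ is not a cut.
- The sequence $(C,\sigma)$, with first term $C$, is splittable from $O$ if there are sets $O_1,\dots,O_{w^2}\supseteq O$, not necessarily distinct, with two properties. Every subset of $C$ of size at most two lies in some $O_j$, and $\sigma$ is splittable from every $O_j$.

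A sequence that is splittable from $O$ is splittable from every subset of $O$, and so are its suffixes. Put

$$\theta=4w^2L,\qquad u=(W+1)L,\qquad M=8uW^2\theta.$$

**Lemma 7** *Every splittable sequence has fewer than $M$ terms.*

*Proof* Suppose that $(C_1,\dots,C_M)$ is splittable. Let $H$ be the set of elements that lie in more than $\theta$ terms, and let $E_i=C_i\setminus H$.

For an index set $J$, an *$s$-choice over $J$* is a set $\bigcup_{i\in J}D_i$ with $D_i\subseteq E_i$ and $|D_i|\le s$. Subsets of $s$-choices are $s$-choices. Call $D\subseteq X\setminus H$ *short* if $|D|\le W$ and $H\cup D$ is a cut.

*Step 1: there is an index set $J$ with $|J|\ge M/4$ over which no 2-choice is short.* Put each index in $J$ independently with probability $1/2$. By Hoeffding's inequality, and since $ne^{-\theta/8}+e^{-M/8}<1$, we can fix $J$ so that $|J|\ge M/4$ and each element of $H$ lies in at least $\theta/4=w^2L$ cuts $C_i$ with $i\notin J$.

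Let $D=\bigcup_{i\in J}D_i$ be a 2-choice. Follow the recursive definition through its $M$ levels. At a level $i\in J$, pick one of the $w^2$ sets that contains $D_i$. At every other level, pick one of them uniformly at random. The chosen sets increase, and the last one contains $D$ and is not a cut. It misses a given element of $H$ with probability at most $(1-w^{-2})^{w^2L}<1/n$. Hence, for some outcome, it contains $H\cup D$. So $D$ is not short.

*Step 2: from $s$ to $s+1$.* Let $s\ge2$, and suppose that no $s$-choice over $J'$ is short. We claim that after removing at most $uW\theta$ indices from $J'$, no $(s+1)$-choice is short.

Repeatedly take a short $(s+1)$-choice $D$ over the remaining indices, and remove all $i$ with $E_i\cap D\ne\emptyset$. Each round removes at most $W\theta$ indices. It suffices to show that there cannot be $u$ rounds.

Suppose that the rounds produce $D^1,\dots,D^u$. These sets are disjoint. Write each $D^a$ as a disjoint union of pieces $D^a_i\subseteq E_i$ of size at most $s+1$, using the indices present in round $a$. No index has nonempty pieces in two rounds. Color each $D^a$ with three colors so that every piece of size $s+1$ receives all three. If we keep two colors from each $D^a$, in any way, then the elements kept form an $s$-choice over $J'$.

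Divide $D^1,\dots,D^u$ into $W+1$ groups of $L$ sets. In each group, regard the color classes as $L$ triples of blocks. Each whole triple forms a cut with $H$. Since $\kappa<L$, condition (1) fails. So we can keep two colors from each set of the group in such a way that the elements kept form a cut with $H$.

This gives $W+1$ disjoint sets, each of which forms a cut with $H$. By Lemma 5, their union contains a short set. But their union is an $s$-choice over $J'$, a contradiction.

*Step 3.* Apply Step 2 for $s=2,\dots,W-1$. At least $M/4-uW^2\theta>\theta W$ indices remain, and no $W$-choice over them is short. By Lemma 5, the union of the corresponding sets $E_i$ contains a short set. That set is a $W$-choice, which is the final contradiction. □

### 4.4 Proof of Theorem 1

Let $\Sigma(O)$ be the set of sequences of members of $\mathcal C^+$ that are splittable from $O$. For a satisfiable formula $\psi$, put $\Phi(\psi)=|\Sigma(\operatorname{Out}(\emptyset))|$. For an unsatisfiable one, put $\Phi(\psi)=0$.

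Adding clauses does not increase $\Phi$. We have $\Phi(\psi)=0$ exactly when lines 3–5 of Algorithm 1 return true on $\psi$. By Lemma 7,

$$\Phi(\psi)\le(|\mathcal C^+|+1)^M.\tag{8}$$

Put $\eta=1/(Mw^2)$. We claim that if $\psi$ implies $\psi_G$ and $\Phi(\psi)>0$, then there are literals $\ell,\ell'$ such that $\psi\wedge\ell\wedge\ell'$ is satisfiable and

$$\Phi(\psi\wedge\ell\wedge\ell')\le(1-\eta)\Phi(\psi).\tag{9}$$

Lemma 6 gives $\rho$ and $C\in\mathcal C^+$ with $C\subseteq\operatorname{Out}(\rho)$. Since $\Phi(\psi)>0$, the set $\rho$ is nonempty. Consider the at most $w^2$ sets $O_{\ell\ell'}=\operatorname{Out}(\{\ell,\ell'\})$ with $\ell,\ell'\in\rho$. By (5), each subset of $C$ of size at most two lies in one of them. Write

$$\Sigma=\Sigma(\operatorname{Out}(\emptyset)),\qquad\Sigma'=\bigcap_{\ell,\ell'\in\rho}\Sigma(O_{\ell\ell'}).$$

Each $\Sigma(O_{\ell\ell'})$ is contained in $\Sigma$, and $\sigma\in\Sigma'$ implies $(C,\sigma)\in\Sigma$.

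Start from any member of $\Sigma$, and prefix $C$ as long as the sequence belongs to $\Sigma'$. By Lemma 7, this ends in $\Sigma\setminus\Sigma'$. A member of $\Sigma\setminus\Sigma'$ is reached only from its at most $M$ suffixes. Hence $|\Sigma\setminus\Sigma'|\ge|\Sigma|/M$. So some $\Sigma(O_{\ell\ell'})$ misses at least $\eta|\Sigma|$ members of $\Sigma$, which proves (9).

We now show by induction on $r$ that Refute$(\psi,r)$ returns true whenever $\psi$ implies $\psi_G$ and $\Phi(\psi)<(1-\eta)^{-r}$. For $r=0$ we have $\Phi(\psi)=0$. For $r>0$, let $\psi'$ be the formula at the end of the loop. If $\Phi(\psi')>0$, then (9) and the induction hypothesis supply a pair that passes the test in line 1, so the loop would not have ended. Thus $\Phi(\psi')=0$.

By (4) and (8), we may take $R=1+\lceil\eta^{-1}M\ln(2^{Lm}(n+1)^W+1)\rceil$. This number is $L^{O(1)}$ and does not depend on $G$. □

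## 5 The complexity of problems in the framework

Each parameter gives a lower bound, already for approximation. By *ratio below 2* we mean a guarantee of $2-\epsilon$ for some $\epsilon>0$.

**Theorem 3** *Let $f$ be a set system.*

*(a) There are conflict costs for $f$ on which every general-purpose algorithm with ratio below 2 makes at least $\gamma(f)$ queries.*

*(b) Given a projection of $f$ onto $T_k$ and a 3SAT formula with $k$ clauses, one can construct conflict costs in polynomial time. Their optimum is at most 1 if the formula is satisfiable, and it is 2 otherwise.*

*Proof* (a) Take a graph $G$ that attains $\gamma(f)$, and run the algorithm on its conflict costs. The output is feasible, so it has imbalance 2. Suppose that fewer than $\gamma(f)$ queries receive a negative answer. The complements of these queries are cuts, but they do not form a certificate. So some independent set $Z$ is contained in none of the negative queries.

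Declare $Z$ and its supersets feasible as well. No answer changes, and hence neither does the output. The optimum is now at most 1, which violates the guarantee. The same argument applies if positive answers come with a feasible subset.

(b) Label the three variables in the $i$-th triple of $T_k$ with the literals of the $i$-th clause, and join variables with complementary labels. This graph has a feasible independent set exactly when the formula is satisfiable. Apply Lemma 1 and take conflict costs. □

To use part (b) for an arbitrary problem, we need an assumption that covers every formula size and allows advice, since we may be unable to find the projection. The following is a weak nonuniform form of the exponential time hypothesis (Impagliazzo et al. 2001).

**Hypothesis 1** There is $a>0$ such that, for all sufficiently large $k$, every Boolean circuit deciding 3SAT with $k$ clauses has size at least $2^{k^a}$.

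**Theorem 4** *Assume Hypothesis 1, and let $\mathcal P$ be a problem in the framework. The following are equivalent.*

1. *Some general-purpose algorithm with ratio below 2 takes quasi-polynomial time on $\mathcal P$.*
2. *On $\mathcal P$, both $\kappa$ and $\log\gamma$ are at most $(\log n)^{O(1)}$.*
3. *The exact algorithm of Theorem 2 takes quasi-polynomial time on $\mathcal P$.*

*More generally, suppose that a general-purpose algorithm with ratio below 2 takes time at most $t(n)$ on the instances of $\mathcal P$ with conflict costs. Then the exact algorithm takes time $2^{(\log t(n)+\log n)^{O(1)}}$ on $\mathcal P$, times a polynomial in the size of the costs.*

*If the systems in $\mathcal P$ have quasi-polynomially many minimal cuts, then all of this holds with "deterministic" in place of "general-purpose".*

*Proof* Consider an algorithm with time bound $t(n)$, and let $f\in\mathcal P$. By Theorem 3(a), $\gamma\le t(n)$. Hard-wire the description of $f$ and a projection onto $T_\kappa$. By Theorem 3(b), we obtain a circuit of size $(n\,t(n))^{O(1)}$ for 3SAT with $\kappa$ clauses. So $\kappa^a=O(\log t(n)+\log n)$, and Theorem 2 gives the general bound.

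The same estimates show that 1 implies 2. Theorem 2 shows that 2 implies 3, and 3 trivially implies 1. The general-purpose property was used only to bound $\gamma$, which is at most the number of minimal cuts. This proves the last assertion. □

*Remark 1* The restriction to general-purpose algorithms cannot always be dropped. Let the minimal feasible sets be the edges of a perfect matching on $X$. Taking this matching as $G$ shows that $\gamma\ge2^{n/2}$. Yet an algorithm that is told the structure simply tries all pairs.

## 6 Special cases

The *direct sum* of set systems on disjoint ground sets has as feasible sets the unions of one feasible set from each. Call a problem *closed under direct sums* if it contains the direct sums of its members, with descriptions computable in polynomial time. For such problems there is an elementary and sharper answer.

**Corollary 1** *Let $\mathcal P$ be closed under direct sums. If all minimal cuts in $\mathcal P$ have at most two elements, then its robust balanced version is solvable in polynomial time. Otherwise, no polynomial time algorithm has ratio below 2, unless P = NP.*

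*Proof* In the first case, list the minimal cuts with $O(n^2)$ queries, add them to $\psi_G$ as clauses, and solve the 2SAT formula. In the second case, split a minimal cut into three nonempty blocks and contract the rest. This projection is $T_1$. The direct sum of $k$ copies projects onto $T_k$, and Theorem 3(b) applies. □

This accounts for the hardness of spanning trees, paths, $s,t$-cuts and Horn-SAT. The same proof covers assignments, where direct sums arise by deleting the entries outside diagonal blocks. By (5), 2SAT belongs to the first case.

In a *covering problem*, the input lists a hypergraph, and a set is feasible if it meets every edge. Call such a problem *closed under projections* if it contains the hypergraph of minimal cuts of each nonconstant projection of its members.

**Corollary 2** *For a covering problem closed under projections, the robust balanced version is solvable exactly in time quasi-polynomial in the input size, or it is NP-hard to approximate with any ratio below 2.*

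*Proof* Every minimal cut is an edge, so $\gamma$ is at most the input size. If $\kappa$ is bounded, apply Theorem 2. Otherwise the problem contains every $T_k$, and Theorem 3(b) applies. □

Finally, two clauses *clash* if they contain complementary literals. A formula whose clauses clash pairwise is a *hitting formula*. Its satisfiability can be decided by counting solutions (Iwama 1989); see also Filmus et al. (2023). The next result allows arbitrary two-literal clauses to be added, in which case that counting argument no longer applies.

**Corollary 3** *Consider CNF formulas of length $N$ in which, among any $k$ clauses with at least three literals, some two clash. Their satisfiability can be decided in time $2^{(k+\log N)^{O(1)}}$.*

*Proof* We may assume that there are at least two variables and no empty clause. Let $X$ be the set of literals. A set is feasible if it meets every clause and every pair $\{x,\bar x\}$. Let $G$ consist of these pairs. The feasible independent sets are the satisfying assignments, and $\gamma=O(N)$.

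Suppose that there is a projection onto $T_k$, with deleted set $H$. By (1), the union of $H$ and the $i$-th triple contains a clause or a pair that meets all three blocks. This gives $k$ distinct clauses with at least three literals, and two of them clash. So some pair $\{x,\bar x\}$ lies in the union of $H$ and one block from each of two triples. This pair is a cut, contrary to (1). Hence $\kappa<k$, and Algorithm 2 has the stated running time. □

*Remark 2* Theorem 2 cannot be proved by covering the feasible sets with few 2SAT formulas that have only feasible solutions. Let $X$ be the arcs of the complete digraph on $v\ge4$ vertices. Call a set feasible if it contains an arc between any two vertices and an arc leaving each vertex. This is an instance of the construction above with $k=2$, so $\kappa\le1$ and $\gamma\le v^2$. Almost all tournaments are feasible.

Now take a satisfiable 2SAT formula with only feasible solutions. By (5), each vertex has a set of at most two leaving arcs that every solution meets. At least $v/3$ of these sets use disjoint underlying edges. So the formula accepts at most a fraction $(3/4)^{v/3}$ of all tournaments, and exponentially many such formulas would be needed.

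## 7 Conclusion

We have given one exact algorithm for robust balanced optimization whose running time is governed by two parameters of the set system. Under Hypothesis 1, no general-purpose algorithm with ratio below 2 improves on it by more than a quasi-polynomial, on any problem in the framework.

The result is a classification, and the bound is far from practical: our proof gives depth $O(L^{251})$, which we have not tried to optimize. It also does not separate polynomial from quasi-polynomial time. In particular, we leave open whether bounded $\kappa$ and polynomial $\gamma$ suffice for a polynomial time algorithm.
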